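# Necessary and Sufficient Update Schedules for Convergence of Regular SAGE Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract— **The space-alternating generalized EM (SAGE) method increases a penalized likelihood whatever the order in which it updates its $K$ groups of parameters. The convergence theorem of Fessler and Hero, however, requires a cyclic order and a starting point near an interior fixed point. Later deterministic theorems for nonconcave objectives require bounded gaps between the updates of each group.**

**This paper determines exactly which orders guarantee convergence. We treat regular algorithms (bounded iterates, a quadratic gain per step, and a bound on the hidden information) for objectives that are smooth apart from separable penalties and constraints. Let $\tau_n$ be the sum of the reciprocal lengths of the minimal stretches, among the first $n$ steps, that visit every group. Convergence to a stationary point is guaranteed for all objectives with Łojasiewicz exponent $1/2$ if and only if $\tau_n/\log n\to\infty$, for all real analytic objectives on boxes if and only if $\tau_n=n^{1-o(1)}$, and for all Kurdyka–Łojasiewicz objectives if and only if $\liminf\tau_n/n>0$. The limit may be nonisolated or lie on the boundary. The necessity proofs use groups of $4K+8$ parameters and hidden-data spaces that change with the iteration. A three-parameter example shows that our power-law thresholds are sharp even for fixed hidden-data spaces.**

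## I. Introduction

Penalized-likelihood estimates in signal processing usually must be computed iteratively. The EM algorithm [1] updates all parameters at once. The SAGE method of Fessler and Hero [2] updates one group at a time, and lets the designer choose the group and its hidden-data space anew at every step. The objective never decreases, whichever choices are made [2, Theorem 1].

Less is known about the estimates themselves. The convergence theorem [2, Theorem 3], developed further in [3], gives linear convergence when the groups are visited cyclically and the algorithm starts in a suitable ball around an interior fixed point. Global convergence for strictly concave Poisson problems is proved in [4], and cluster points under nondifferentiable penalties are studied in [5].

For nonconcave objectives, the strongest results rest on the Kurdyka–Łojasiewicz (KL) inequality. It yields convergence of the whole sequence, with rates, for descent methods [6], [7] and for cyclic block methods [8], [9]. The work closest to ours [10]–[12] extends this to *essentially cyclic* orders, in which every group is visited in every $T$ consecutive steps. Random orders have been analyzed by probabilistic arguments, e.g., [13], [14]. Recent work on random permutations, such as [15], compares rates for orders whose gaps are again bounded. For convex problems, Tseng and Bertsekas [16] allowed unbounded gaps through their *quasi-cyclic* rule, in which rounds of lengths $T_j$ satisfy $\sum 1/T_j=\infty$. These conditions on the order are only sufficient. We know of no earlier necessary and sufficient condition for nonconcave objectives.

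We show that, for regular algorithms, a single sequence $\tau_n$ computed from the order governs the worst case. The familiar rates for the objective hold with $\tau_n$ in place of $n$. This gives convergence for orders with unbounded gaps, including almost every realization of a stationary ergodic order. Conversely, for *every* order we construct SAGE sequences that are as slow as $\tau_n$ permits, and that fail to converge when $\tau_n$ grows too slowly.

Several ingredients are borrowed. Our regularity conditions are SAGE versions of those in [8], and we use the Kullback proximal form of the M-step as in [5]. Weighting a round by its reciprocal length comes from [16]. Passing from decay of the objective to finite path length by dyadic summation is a device of Zelenyak (see [17]). Our counterexamples are in the spirit of Powell's cycling example [18], although the construction is different.

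Section II defines $\tau_n$ and states the results. Sections III and IV treat a Poisson and a Gaussian example. Appendix A proves sufficiency. Appendix B constructs the slow sequences, and Appendix C supplies their hidden-data spaces.

## II. SAGE with a General Schedule

### A. Problem

Given a measurement $Y=y$, we wish to maximize $\Phi(\theta)=\log f(y;\theta)-P(\theta)$ over $\Theta=\Theta_1\times\cdots\times\Theta_p$, where each $\Theta_m\subset\mathbb R$ is closed. We assume throughout that

$$\Phi(\theta)=\Psi(\theta)-\sum_{m=1}^pP_m(\theta_m).\tag{1}$$

Here $\Psi$ has a locally Lipschitz gradient on an open set containing $\Theta$, and $P_m$ is continuous on $\Theta_m$ and equals $+\infty$ elsewhere. Smooth coupled penalties are included in $\Psi$. No concavity is assumed.

With $\partial$ denoting the limiting subdifferential [19], define

$$R(\theta)\triangleq\operatorname{dist}\big(0,\partial(-\Phi)(\theta)\big)=\operatorname{dist}\big(\nabla\Psi(\theta),\ \partial P_1(\theta_1)\times\cdots\times\partial P_p(\theta_p)\big).$$

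This function is lower semicontinuous on $\Theta$. A point is *stationary* if $R(\theta)=0$. For a smooth objective on a box (a product of closed intervals), this is the Karush–Kuhn–Tucker condition.

*Definition 1:* $\Phi$ has the *KL property* at $\hat\theta$ if there are $\eta>0$ and a continuous concave function $\psi$ on $[0,\eta)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$\psi'\big(\Phi(\hat\theta)-\Phi(\theta)\big)\,R(\theta)\ge1\tag{2}$$

for all $\theta$ near $\hat\theta$ with $0<\Phi(\hat\theta)-\Phi(\theta)<\eta$. It has *order* $N\ge2$ at $\hat\theta$ if $\psi(s)$ can be taken to be a multiple of $s^{1/N}$.

Order $N$ means Łojasiewicz exponent $1-1/N$, and it implies every larger order. Nonstationary points have order 2, as do interior stationary points of a $C^2$ objective with nonsingular Hessian. A subanalytic function that is continuous on its closed domain has finite order at each point [20, Theorem 3.1]. This covers any objective that is real analytic on a neighborhood of a box $\Theta$.

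Below, $c$ and $C$ denote positive constants that do not depend on the iteration number, and $\asymp$ denotes equality up to such constants.

### B. Algorithm

Fix index sets $S^1,\dots,S^K$ whose union is $\{1,\dots,p\}$. They may overlap. A *schedule* is a sequence of *labels* $k_0,k_1,\ldots\in\{1,\dots,K\}$ in which every label occurs infinitely often.

Step $i$ uses $S=S^{k_i}$, with complement $\tilde S$, and a hidden-data space $X^S$ that may depend on $i$. This space must be admissible: the law of $Y$ given $X^S$ must not depend on $\theta_S$. The E-step produces a functional $\phi^S$ which, by [2, Sec. II-E], satisfies

$$\phi^S(t;\theta^i)-\phi^S(\theta^i_S;\theta^i)=\Phi(t,\theta^i_{\tilde S})-\Phi(\theta^i)-D_i(t),\tag{3}$$

where

$$D_i(t)\triangleq E\left\{\log\frac{f(X^S\mid y;\theta^i)}{f(X^S\mid y;t,\theta^i_{\tilde S})}\ \Big|\ Y=y;\theta^i\right\}\ge0.$$

The M-step takes for $\theta^{i+1}_S$ a maximizer of (3), and leaves $\theta_{\tilde S}$ unchanged. Write $\Delta_i=\|\theta^{i+1}-\theta^i\|$.

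*Definition 2:* A SAGE sequence is *regular* if it is bounded, each $D_i$ is differentiable at $\theta_S^{i+1}$, and there are $c_1,c_2>0$ such that for all $i$

$$\Phi(\theta^{i+1})-\Phi(\theta^i)\ge c_1\Delta_i^2,\qquad\|\nabla D_i(\theta_S^{i+1})\|\le c_2\Delta_i.\tag{4}$$

By (3), the first inequality holds if $D_i(\theta^{i+1}_S)\ge c_1\Delta_i^2$. It also holds if the functionals $\phi^S$ are uniformly strongly concave and $\Theta$ is convex. The second inequality bounds the hidden information, since in smooth models $D_i$ has zero gradient at $\theta^i_S$ and its Hessian there is the conditional Fisher information.

For a regular sequence we put $\Phi^*=\lim\Phi(\theta^n)$ and $e_n=\Phi^*-\Phi(\theta^n)$.

### C. Choosing Index Sets

*Definition 3:* A *window* is an interval $W$ of steps in which all $K$ labels occur, and which has no proper subinterval with that property. Let $|W|$ be its number of steps. The *clock* of the schedule is

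$$\tau_n\triangleq\sum_{\text{windows }W\subset[0,n)}\frac1{|W|}.\tag{5}$$

*Lemma 1:* The windows can be listed as $W_j=[a_j,b_j]$, $j\ge1$, with $a_j$ and $b_j$ strictly increasing. Put $a_0=-1$.

1. Each step lies in at most $K$ windows, and their reciprocal lengths sum to at most 1.
2. The label $\ell_j\triangleq k_{b_j}$ does not occur strictly between $a_{j-1}$ and $b_j$. For $j\ge2$, it occurs at $a_{j-1}$.

*Proof:* No window contains another, which gives the ordering. By minimality, the first label of a window occurs only once in it, and so does the last. Hence windows sharing a step have different first labels. Since $|W_j|\ge K$, part 1 follows.

For $j\ge2$, let $b$ be the first step after $a_{j-1}$ with label $k_{a_{j-1}}$. Every window that starts after $a_{j-1}$ ends at $b$ or later. The interval $(a_{j-1},b]$ contains all labels, and therefore a window. Thus $b_j=b$. Finally, if $\ell_1$ occurred before $b_1$, then $[0,b_1)$ would contain a window. □

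In particular, $0\le\tau_{n+1}-\tau_n\le1$. A few examples indicate what the clock measures.

- If every $T$ consecutive steps contain all labels, then $\tau_n\ge\lfloor n/T\rfloor/T$.
- If the schedule is cyclic on the intervals $[4^l,2\cdot4^l)$ and arbitrary elsewhere, then still $\liminf\tau_n/n>0$. Here the gaps may be proportional to $n$.
- If $K=2$, then $2\tau_n$ counts the changes of label.
- If $K\ge3$ and the $j$th cycle uses each label $\lceil j^\beta\rceil$ times in succession, where $\beta\ge0$, then $\tau_n\asymp\sum_{j\le J}j^{-\beta}$ after $J$ cycles.

### D. Convergence

*Theorem 1:* Let $\{\theta^i\}$ be a regular SAGE sequence whose schedule satisfies $\tau_n\to\infty$.

1. Some limit point is stationary.
2. If $\Phi$ has order $N$ at every limit point, then
$$e_n\le\begin{cases}C\exp(-c\tau_n),&N=2,\\ C(1+\tau_n)^{-N/(N-2)},&N>2.\end{cases}\tag{6}$$
Moreover, for $n\ge1$,
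$$\sum_{i\ge2n}\Delta_i\le C\sum_{i\ge n}\sqrt{e_i/i}.\tag{7}$$
When the right side is finite, the sequence has finite length and converges to a stationary point.
3. If $\Phi$ has the KL property at every limit point and $\liminf\tau_n/n>0$, then the sequence has finite length and converges to a stationary point.

The proof is in Appendix A. Part 1 is essentially the quasi-cyclic argument of [16].

For $N>2$, part 2 gives convergence whenever $\tau_n\ge cn^\beta$ for large $n$, with $\beta>1-2/N$. If $\liminf\tau_n/n>0$, it gives linear convergence for $N=2$ and $\|\theta^n-\hat\theta\|=O(n^{-1/(N-2)})$ for $N>2$. These are the rates known for bounded gaps.

*Corollary 1:* Suppose that the labels form a stationary ergodic process in which each label has positive probability. Then $\liminf\tau_n/n>0$ almost surely. On that event, every regular SAGE sequence for an objective with the KL property converges to a stationary point.

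*Proof:* By the ergodic theorem, all labels almost surely recur. So for some $T$, the first $T$ steps contain all labels with positive probability. By the ergodic theorem again, for large $n$ at least $cn$ intervals of length $T$ in $[0,n)$ contain all labels. Each contains a window, and each window lies in at most $T$ of them. Hence $\tau_n\ge cn/T^2$. □

### E. Necessity

To treat all degrees of flatness together, we describe an objective by the size of its gradient at a given distance from the limiting value.

*Definition 4:* A *profile* is a continuous increasing function $\Gamma$ on $[0,\infty)$, positive for $s>0$, such that i) $\Gamma(s)\le\sqrt s$ for $s\le1$, ii) $\Gamma(s)/s^2$ is nonincreasing, and iii) $\psi_\Gamma(s)\triangleq\int_0^sd\xi/\Gamma(\xi)$ is finite and unbounded. Define $E_\Gamma(\tau)\in(0,1/4]$ by

$$\int_{E_\Gamma(\tau)}^{1/4}\frac{ds}{\Gamma(s)^2}=\tau.$$

The main examples are

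$$\Gamma(s)=\epsilon s^{1-1/N},\qquad0<\epsilon\le1,\quad N\ge2\text{ even}.\tag{8}$$

For these, $E_\Gamma(\tau)=\frac14\exp(-\epsilon^2\tau)$ if $N=2$, and $E_\Gamma(\tau)\asymp(1+\tau)^{-N/(N-2)}$ if $N>2$.

*Theorem 2:* Let $K\ge2$ and let $\Gamma$ be a profile. There are $K$ disjoint index sets of size $4K+8$, a compact box $\Theta$, and a Gaussian log-likelihood $\Phi$ with locally Lipschitz gradient, such that every schedule has a regular SAGE sequence with the following properties.

1. At every limit point, (2) holds with $\psi$ a multiple of $\psi_\Gamma$.
2. If $\tau_n$ is bounded, then the sequence does not converge and has no stationary limit point.
3. If $\tau_n\to\infty$, then $e_n\ge E_\Gamma(1+\tau_n)$ for all $n$. If also $\sum_nE_\Gamma(1+\tau_n)=\infty$, then the sequence does not converge.

Each M-step has a unique maximizer. The hidden-data spaces depend on $i$, and their conditional Fisher information matrices lie between two fixed positive multiples of $\mathbf I$. For the profiles (8), $\Phi$ is a polynomial.

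The proof is in Appendices B and C. Thus, for even $N$ and each individual schedule, the bound (6) is sharp up to its constants. Combining the two theorems gives our main result.

*Theorem 3:* Fix a schedule with $K\ge2$ labels. Consider all regular SAGE sequences that follow it, for all dimensions, index sets, hidden-data spaces, and objectives (1) in the class listed below. In each row, the conclusion holds for all of these sequences if and only if the clock condition holds.

| | Objectives | Conclusion | Clock condition |
|---|---|---|---|
| a) | all | some limit point is stationary | $\tau_n\to\infty$ |
| b) | order 2 at the limit points | convergence to a stationary point | $\tau_n/\log n\to\infty$ |
| c) | real analytic on a box | convergence to a stationary point | $\log\tau_n/\log n\to1$ |
| d) | KL at the limit points | convergence to a stationary point | $\liminf\tau_n/n>0$ |
| e) | order 2 at the limit points | convergence to a stationary point with root-convergence factor below 1 | $\liminf\tau_n/n>0$ |

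Row c) also holds for the smaller class of polynomials, and for the larger class of objectives with finite order at the limit points.

*Proof:* We begin with sufficiency. Rows a) and d) are parts 1 and 3 of Theorem 1, and row e) follows from (6) and (7). In row c), one order $N$ serves all limit points, because they form a compact set on which $\Phi$ is constant. In rows b) and c), (6) gives $e_n=O(n^{-1-\delta})$ for some $\delta>0$, so (7) is finite.

For necessity, a bounded clock is excluded in every row by part 2 of Theorem 2 with $\Gamma(s)=\sqrt s$. So let $\tau_n\to\infty$. A nonincreasing summable sequence is $o(1/n)$. For rows b)–d) it therefore suffices to find a profile of the appropriate kind with

$$E_\Gamma(1+\tau_n)\ge c/n\quad\text{for infinitely many }n.\tag{9}$$

If the condition in b) fails, then $\tau_n\le A\log n$ infinitely often for some $A\ge1$. Use (8) with $N=2$ and $\epsilon^2=1/A$.

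If the condition in c) fails, then, since $\tau_n\le n$, there is an even $N>2$ with $\tau_n\le n^{1-2/N}$ infinitely often. Use (8) with this $N$.

If the condition in d) fails, choose $n_1<n_2<\cdots$ with $1+\tau_{n_l}\le5^{-l}n_l$, and put

$$\Gamma(s)=\min\Big\{\sqrt s,\ \inf_{l\ge1}2^ln_l(s+1/n_l)^2\Big\}.$$

Near any $s>0$, only finitely many terms matter. Each term is increasing and satisfies ii). The reciprocal of the $l$th term has integral $2^{-l}$ over $[0,\infty)$, so $2\sqrt s\le\psi_\Gamma(s)\le2\sqrt s+1$. Thus $\Gamma$ is a profile. For large $l$,

$$\int_{1/n_l}^{2/n_l}\frac{ds}{\Gamma(s)^2}\ge\frac{n_l}{81\cdot4^l}\ge1+\tau_{n_l},$$

which gives (9).

For row e), take $\Gamma(s)=\sqrt s$. If the sequence converges to $\hat\theta$, then $C\|\theta^n-\hat\theta\|\ge e_n\ge c\exp(-\tau_n)$. Hence $\limsup\|\theta^n-\hat\theta\|^{1/n}<1$ forces $\liminf\tau_n/n>0$. □

## III. Example 1: Linear Poisson Measurements

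In emission tomography the counts $Y_l$ are independent Poisson variates with means

$$\bar y_l(\lambda)=\sum_ka_{lk}\lambda_k+r_l,\qquad a_{lk}\ge0,\quad r_l>0,\quad\lambda\ge0.$$

The estimate often has zero components, in which case [2, Theorem 3] does not apply. Let the penalty $P$ be nonnegative and real analytic on a neighborhood of the nonnegative orthant. It may be nonconvex, as is a sum of edge-preserving terms $\log(1+(\lambda_k-\lambda_{k'})^2)$.

We use single-pixel index sets and the hidden data of the ML-SAGE-2 algorithm of [2]. For pixel $k$, these split $Y_l$ into independent Poisson variates with means $a_{lk}(\lambda_k+z_k)$ and

$$b_{lk}=r_l-a_{lk}z_k+\sum_{k'\ne k}a_{lk'}\lambda_{k'},\qquad0<z_k\le\min_{l:a_{lk}>0}r_l/a_{lk}.$$

*Corollary 2:* Suppose that for each $k$ some $l$ has $y_la_{lk}(r_l-a_{lk}z_k)>0$. If $\log\tau_n/\log n\to1$, then from any starting point the penalized SAGE sequence converges to a Karush–Kuhn–Tucker point.

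*Proof:* The objective tends to $-\infty$ as $\|\lambda\|\to\infty$, so the iterates are bounded. With the other pixels fixed, let

$$\pi_l(t)=\frac{a_{lk}(t+z_k)}{a_{lk}(t+z_k)+b_{lk}}.$$

Given $Y_l=y_l$, the first variate is binomial with success probability $\pi_l(t)$. Differentiating the binomial divergences gives

$$D_i'(t)=\sum_ly_l\frac{\pi_l(t)-\pi_l(\lambda_k^i)}{t+z_k},\qquad\pi_l'(t)=\frac{a_{lk}b_{lk}}{(a_{lk}(t+z_k)+b_{lk})^2}.$$

On bounded sets, $D_i'(t)/(t-\lambda^i_k)$ therefore lies between two positive constants. Both inequalities in (4) follow, and the sufficiency in row c) of Theorem 3 applies. □

## IV. Example 2: Nonlinear Gaussian Measurements

One may ask whether the failures in Theorem 2 are caused only by changing the hidden data. The next example has fixed hidden-data spaces and scalar updates, and all of its limit points are global maximizers.

For a nonnegative function $h$, define

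$$V(z,x)=h(z_1)\big[1+(1-x)^2\big]+h(z_2)\big[1+x^2\big].\tag{10}$$

As a function of $x$, this is $\gamma(x-x^*)^2$ plus a constant, where

$$\gamma=h(z_1)+h(z_2),\qquad x^*=h(z_1)/\gamma.\tag{11}$$

Take $h(t)=t^N$ with $N\ge4$ even, and $\theta=(z_1,z_2,x)\in\mathbb R^3$. Let $Y$ be Gaussian with covariance $\frac12\mathbf I$ and mean

$$\big[z_1^{N/2},\ \ z_1^{N/2}(1-x),\ \ z_2^{N/2},\ \ z_2^{N/2}x\big]'.$$

For $y=0$, the log-likelihood is $\Phi=-V$ up to a constant. It has order $N$ at each maximizer $(0,0,x)$. For $\theta_k$ we use the hidden data $(Y,Z)$, with $Z\sim\mathcal N(\theta_k,1)$ independent of $Y$. Then $D_i(t)=\frac12(t-\theta^i_k)^2$, so (4) holds.

*Theorem 4:* There is a schedule with $\tau_n\asymp n^{1-2/N}$ for large $n$ under which this algorithm, started at $(1,1,\frac12)$, stays in $[0,1]^3$ and has $z\to0$, but does not converge.

*Proof:* An update of $x$ divides $x-x^*$ by $1+2\gamma$, so $x$ stays in $[0,1]$. An update of $z_1$ or $z_2$ replaces its value $t\in(0,1]$ by the solution $\tilde t\in(0,t)$ of $\tilde t+NA\tilde t^{\,N-1}=t$, where $A\in[1,2]$. With $s=NA\tilde t^{\,N-2}\in(0,2N]$,

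$$\tilde t^{\,2-N}-t^{2-N}=NA\,\frac{1-(1+s)^{2-N}}{s}\in[c_3,c_4]\tag{12}$$

for positive constants $c_3,c_4$. Fix an integer $M>4c_4/c_3$.

In mode A, round $j$ updates $z_1$ a total of $M$ times, then $z_2$ once, and then $x$ a total of $T_j=\lceil j^{2/(N-2)}\rceil$ times. Mode B exchanges $z_1$ and $z_2$. Start in mode A. Change to B after a round that ends with $x\le1/3$, and back to A after one that ends with $x\ge2/3$.

Each round contains a window of length 3. At most three windows end in a round, since a window ends with a change of label. So after $j$ rounds, $\tau_n\asymp j$ and $n\asymp j^{N/(N-2)}$. By (12), the value $\gamma_j$ of $\gamma$ at the end of round $j$ satisfies $\gamma_j\asymp j^{-N/(N-2)}$. Thus $z\to0$ and $\sum T_j\gamma_j=\infty$.

If mode A lasted forever, (12) would give $\limsup(z_1/z_2)^{N-2}\le c_4/(Mc_3)<1/4$, so eventually $x^*\le1/5$. Since $\sum T_j\gamma_j=\infty$, we would have $\limsup x\le1/5$, which ends mode A. The same argument applies to mode B. Hence $x$ oscillates forever. □

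The condition $\beta>1-2/N$ that follows Theorem 1 therefore cannot be relaxed to $\beta\ge1-2/N$, even with fixed hidden-data spaces.

## V. Discussion

For regular SAGE algorithms, the clock (5) decides whether a schedule guarantees convergence. Bounded gaps are not needed. A group may be ignored for long periods, provided that enough short windows occur at other times.

The results have limits. They concern convergence and its rate, and do not assert the monotonicity in norm or the exact root-convergence factor that [2, Theorem 3] gives under its own hypotheses. The necessity statements range over whole classes of problems, so a concave objective, small index sets, or fixed hidden data may tolerate more schedules. Finally, for one fixed even order $N>2$, Theorems 1 and 2 identify the critical power $n^{1-2/N}$, but they do not decide every clock on that borderline.

## Appendix A: Proof of Theorem 1

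Let $L$ be a Lipschitz constant for $\nabla\Psi$ on the closure of the set of iterates. Optimality in the M-step and (4) give

$$\operatorname{dist}\big(\nabla_m\Psi(\theta^{i+1}),\,\partial P_m(\theta_m^{i+1})\big)\le c_2\Delta_i,\qquad m\in S^{k_i}.\tag{13}$$

The rest of the proof uses only boundedness, (13), and the first inequality in (4). It therefore applies to any block method with those properties.

Consider a window $W=[a,b]$ and a coordinate $m$. Let $i$ be the last step of $W$ whose index set contains $m$. Then $\theta_m^{b+1}=\theta_m^{i+1}$, so

$$\operatorname{dist}\big(\nabla_m\Psi(\theta^{b+1}),\,\partial P_m(\theta_m^{b+1})\big)\le(L+c_2)\sum_{i'\in W}\Delta_{i'}.$$

The Cauchy–Schwarz inequality and (4) give $R(\theta^{b+1})^2\le C|W|(e_a-e_{b+1})$. By Lemma 1, for $m\le n$,

$$\sum_{j:\,W_j\subset[m,n)}\frac{R(\theta^{b_j+1})^2}{|W_j|}\le CK(e_m-e_n).\tag{14}$$

*Part 1.* Since $\sum1/|W_j|=\infty$, (14) gives $\liminf R(\theta^n)=0$. Boundedness and lower semicontinuity of $R$ yield a stationary limit point. In particular, if the sequence converges, its limit is stationary.

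*The length bound.* For $m\ge1$,

$$\sum_{i=2m}^{4m-1}\Delta_i\le\sqrt{2me_{2m}/c_1}\le\frac2{\sqrt{c_1}}\sum_{i=m}^{2m-1}\sqrt{e_i/i}.$$

Summing over $m=n,2n,4n,\ldots$ proves (7).

*A common estimate.* If some $e_n=0$, the sequence is eventually constant and all claims follow. So assume that $e_n>0$ for all $n$.

The limit points form a compact set on which $\Phi=\Phi^*$. Cover it by finitely many neighborhoods from Definition 1, and let $\psi$ be the sum of the corresponding functions (cf. [9]). There is then an $n_0\ge1$ such that $e_n\le1$ and $\psi'(e_n)R(\theta^n)\ge1$ for all $n\ge n_0$.

Let $n_0\le m\le n$. Since $\psi'$ is nonincreasing, every residual in (14) is at least $1/\psi'(e_n)$. Windows that end in $[m,n)$ but start before $m$ contain $m$, so their reciprocal lengths sum to at most 1. Hence

$$\tau_n-\tau_m-1\le C\,\psi'(e_n)^2\,(e_m-e_n).\tag{15}$$

*Part 2.* Here $\psi'(s)^2=Cs^{2/N-2}$. For $l\ge0$, let

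$$I_l=\{n\ge n_0:\ 2^{-l-1}<e_n\le2^{-l}\}.$$

This is a finite interval. If it is nonempty, apply (15) to its first and last elements. Since one step adds at most 1 to the clock, the steps in $I_l$ add at most $C2^{l(1-2/N)}$. Thus for $n\in I_l$,

$$1+\tau_n\le C\sum_{l'=0}^l2^{l'(1-2/N)}.$$

The right side is at most $C(l+1)$ if $N=2$, and at most $C2^{l(1-2/N)}$ if $N>2$. Since $e_n\le2^{-l}$, (6) follows.

*Part 3.* Choose integers $q\ge2$ and $m_0\ge n_0$ such that $\tau_{qm}\ge3m$ for all $m\ge m_0$. Then $\tau_{qm}-\tau_m-1\ge m$. Put

$$m_l=q^lm_0,\qquad\delta_l=e_{m_l}-e_{m_{l+1}},\qquad\lambda_l=\sqrt{m_l\delta_l}.$$

By (15), $\delta_l>0$ and $\psi'(e_{m_{l+1}})\ge cm_l/\lambda_l$. Concavity gives

$$\psi(e_{m_{l+1}})-\psi(e_{m_{l+2}})\ge\psi'(e_{m_{l+1}})\,\delta_{l+1}\ge\frac cq\,\frac{\lambda_{l+1}^2}{\lambda_l}.$$

So $\sum\lambda_{l+1}^2/\lambda_l<\infty$. Summing $2\lambda_{l+1}\le\lambda_l+\lambda_{l+1}^2/\lambda_l$ shows that $\sum\lambda_l<\infty$. By (4), the steps in $[m_l,m_{l+1})$ have total length at most $\sqrt{q/c_1}\,\lambda_l$. The sequence therefore has finite length. □

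## Appendix B: A Slow Sequence for Every Schedule

The idea is to keep nearly all of the gradient in groups that are not being updated. During window $W_j$, the gradient is moved in equal installments from group $\ell_j$ to group $\ell_{j+1}$. For a gradient of size $G$, this changes the objective by only about $G^2/|W_j|$. Meanwhile $x$ oscillates as in Section IV.

### A. The Objective

Let $h(t)=\psi_\Gamma^{-1}(|t|)$. Then $h$ is even and convex, $h(0)=0$, and $h'=\Gamma(h)$ on $[0,\infty)$. By ii) of Definition 4,

$$\Gamma(As)\le A^2\Gamma(s),\qquad A\ge1.\tag{16}$$

So $\Gamma$ is locally Lipschitz on $(0,\infty)$, with $\Gamma'(s)\le2\Gamma(s)/s$ almost everywhere. Hence $0\le h''\le2\Gamma(h)^2/h$ almost everywhere, and i) shows that $h'$ is locally Lipschitz on $\mathbb R$. For the profiles (8), $h(t)=(\epsilon t/N)^N$.

With $V$ as in (10) and $u_k,w_k\in\mathbb R^2$, define

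$$F=V(z,x)+\sum_{k=1}^K\langle w_k,\,u_k-z\rangle.\tag{17}$$

Only group $k$ will control $u_k$, whereas every group will control $v=(z,x,w_1,\dots,w_K)\in\mathbb R^{2K+3}$. To arrange this, let group $k$ consist of $u_k$ and $2K+3$ complex numbers $\zeta_{km}$, for a total of $4K+8$ real parameters. Set

$$v_m=M\operatorname{Im}\prod_{k=1}^K\zeta_{km},\qquad M=2+2\psi_\Gamma(1/4).\tag{18}$$

This makes $F$ a function of $\theta\in\Theta=[-M,M]^p$. Let $Y\sim\mathcal N(F(\theta),1)$ and $y=-1$. Dropping a constant, $\Phi=-\frac12(1+F)^2$.

### B. The Sequence

We first define points $z^{(j)}=z^{(j-1)}+d_j$, starting from the positive vector with $h(z^{(0)}_1)=h(z^{(0)}_2)=1/4$. The increment $d_j$ lowers one coordinate, from its value $t$ to

$$\tilde t=t-\frac{\Gamma(h(t))}{4|W_j|}.\tag{19}$$

The coordinate is selected at step $a_j$, according to the mode then in force. Let $\varrho=h(z_1^{(j-1)})/h(z_2^{(j-1)})$. In mode A we lower $z_1$ if $\varrho>1/8$, and $z_2$ otherwise. Mode B exchanges the two coordinates.

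Write $s=h(t)$ and $\tilde s=h(\tilde t)$. Convexity and i) give $t\ge s/\Gamma(s)\ge\Gamma(s)$, so $\tilde t>0$. They also give

$$\tilde s\ge s-\frac{\Gamma(s)^2}{4|W_j|}\ge\Big(1-\frac1{4K}\Big)s\ge\frac78s.\tag{20}$$

Consequently $\varrho$ always lies in $[1/10,10]$. By (16) and (20),

$$\int_{\tilde s}^s\frac{d\xi}{\Gamma(\xi)^2}\le\frac{(8/7)^4}{4|W_j|}\le\frac1{|W_j|}.\tag{21}$$

Let $\pi_j(n)=|W_j\cap[0,n)|/|W_j|$, and let $\pi_0=1$. Define

$$\begin{aligned}z(n)&=z^{(0)}+\sum_{j\ge1}\pi_j(n)\,d_j,\\ x(n+1)&=x(n)-\gamma_n\big(x(n)-x_n^*\big),\qquad x(0)=\tfrac12,\end{aligned}\tag{22}$$

where $\gamma_n\le1/2$ and $x_n^*$ are the values of (11) at $z(n)$. Thus $x(n)\in[0,1]$. We start in mode A, change to B when $x(n)\le1/3$, and return to A when $x(n)\ge2/3$. The recursion is well defined, since $z(n)$ involves only those $d_j$ with $a_j<n$.

The remaining variables are

$$\begin{aligned}u_k(n)&=z^{(0)}+\sum\{d_j:\ \text{label }k\text{ occurs in }[a_j,n)\},\\ w_k(n)&=q_k(n)\,\nabla_zV(z(n),x(n)),\\ q_k(n)&=\sum_{j:\,\ell_j=k}\big(\pi_{j-1}(n)-\pi_j(n)\big).\end{aligned}\tag{23}$$

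Because $a_j$ and $b_j$ increase, $\pi_{j-1}\ge\pi_j$. So the weights $q_k(n)$ are nonnegative and sum to 1. Each $u_k(n)$ is one of the points $z^{(j)}$, and it changes only at steps with label $k$. All entries of $u_k(n)$ and $v(n)$ are at most $M/2$ in magnitude.

Initially, give all $\zeta_{km}$ modulus 1, with argument $\arcsin(v_m(0)/M)$ for $k=1$ and argument 0 otherwise. At step $i$, rotate $\zeta_{k_im}$ by

$$\arcsin\big(v_m(i+1)/M\big)-\arcsin\big(v_m(i)/M\big).$$

This defines points $\theta^n\in[-M/2,M/2]^p$ that satisfy (18), and step $i$ changes only group $k_i$.

### C. Step Estimates

The $j$th term in the definition of $q_k(n)$ vanishes unless $a_{j-1}<n\le b_j$. For such $n$, Lemma 1 gives $u_{\ell_j}(n)=z^{(j-1)}$. Summation by parts yields

$$\sum_kq_k(n)u_k(n)=\sum_{j\ge1}\big(\pi_{j-1}(n)-\pi_j(n)\big)z^{(j-1)}=z(n).$$

Hence the sum in (17) vanishes along the sequence, and

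$$F(\theta^n)=V(z(n),x(n))\in(0,1].\tag{24}$$

Fix a step $i$. Let $j^-$ count the windows with $b_j<i$, and let $j^+$ count those with $a_j\le i$. The windows containing $i$ are those with $j^-<j\le j^+$, so $j^+-j^-\le K$. Coordinatewise,

$$z^{(j^+)}\le z(i+1)\le z(i)\le z^{(j^-)},\qquad h(z_m^{(j^+)})\ge\tfrac34h(z_m^{(j^-)}),\tag{25}$$

where the last inequality follows from (20). Put

$$G_i=\Gamma(\gamma_i),\qquad\omega_i=\sum_{j:\,i\in W_j}\frac1{|W_j|},\qquad\sigma_i=G_i\omega_i+|x(i+1)-x(i)|.$$

By (16), (25), and the bounds on $\varrho$, we have $h'(z_m)\asymp G_i$ for $m=1,2$ and all $z$ between $z^{(j^+)}$ and $z^{(j^-)}$. In particular,

$$\|d_j\|\asymp G_i/|W_j|\quad\text{whenever }i\in W_j.\tag{26}$$

*Gain.* Changing $x$ first, with $z=z(i)$, lowers $V$ by $(2-\gamma_i)|x(i+1)-x(i)|^2$. The change in $z$ is $\sum_{j:\,i\in W_j}d_j/|W_j|$, and each $d_j$ has nonpositive entries. It therefore lowers $V$ by at least

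$$cG_i\sum_{j:\,i\in W_j}\frac{\|d_j\|}{|W_j|}\ge cG_i^2\sum_{j:\,i\in W_j}\frac1{|W_j|^2}\ge\frac cKG_i^2\omega_i^2.$$

By (24),

$$\Phi(\theta^{i+1})-\Phi(\theta^i)\ge c\sigma_i^2.\tag{27}$$

*Step length.* The changes in $z$ and $x$ are at most $C\sigma_i$. If $d_j$ enters $u_{k_i}$ at step $i$, then $i$ is the first occurrence of its label from $a_j$ on, so $i\in W_j$. By (26), $u_{k_i}$ changes by at most $CG_i\omega_i$. Each $q_k$ changes by at most $2\omega_i$. Since $\|\nabla_zV\|\le CG_i$ and $\nabla V$ is locally Lipschitz, each $w_k$ changes by at most $C\sigma_i$. As $\arcsin$ is Lipschitz on $[-\frac12,\frac12]$,

$$\Delta_i\le C\sigma_i.\tag{28}$$

*Gradient in the active group.* At $\theta^i$, the derivatives of (17) are as follows.

- $\nabla_zF=\nabla_zV-\sum_kw_k=0$.
- $|\partial F/\partial x|=2|x(i+1)-x(i)|$.
- $\nabla_{w_k}F=u_k(i)-z(i)$. The coefficients of $d_j$ in $u_k(i)$ and $z(i)$ are both 1 if $b_j<i$, and both 0 if $a_j\ge i$. So this vector has norm at most $CG_i\omega_i$.
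- $\nabla_{u_{k_i}}F=q_{k_i}(i)\nabla_zV$. By Lemma 1, the $j$th term can contribute to $q_{k_i}(i)$ only if $i=b_j$, and then it equals $1/|W_j|$. So this vector also has norm at most $CG_i\omega_i$.

By the chain rule, $\|\nabla_S\Phi(\theta^i)\|\le C\sigma_i$ for $S=S^{k_i}$. Together with (27) and (28), this gives

$$c\sigma_i^2\le\Phi(\theta^{i+1})-\Phi(\theta^i)\le C\sigma_i\Delta_i+C\Delta_i^2\le C\sigma_i\Delta_i.$$

Thus $\Delta_i\asymp\sigma_i$. For some $\kappa>0$ and all $i$, we conclude that

$$\Phi(\theta^{i+1})-\Phi(\theta^i)\ge\kappa\Delta_i^2,\qquad\|\nabla_S\Phi(\theta^i)\|\le C\Delta_i.\tag{29}$$

Appendix C shows that (29) makes $\{\theta^i\}$ a regular SAGE sequence.

### D. Limiting Behavior

At step $n$, Lemma 1 gives $\sum_{j\le j^+}1/|W_j|\le1+\tau_n$. Hence (21) and (25) imply

$$h(z_m(n))\ge E_\Gamma(1+\tau_n),\qquad m=1,2.\tag{30}$$

*Part 2.* If $\tau_n$ is bounded, then by (30) the vector $\sum_k\nabla_{u_k}F=\nabla_zV$ stays away from zero. The limit points are interior, so none is stationary. If the sequence converged, then (29) and the recurrence of every label would make its limit stationary. So it does not converge.

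*Part 3.* Let $\tau_n\to\infty$. Then $z^{(j)}\to0$. Otherwise the bounds on $\varrho$ would keep both coordinates away from zero, and the decrements (19) would have an infinite sum. Thus $\Phi^*=-1/2$, and (24) and (30) give $e_n\ge F(\theta^n)\ge E_\Gamma(1+\tau_n)$.

Suppose also that $\sum E_\Gamma(1+\tau_n)=\infty$, so that $\sum\gamma_n=\infty$. Assume that mode A lasts forever. Since $z_2\to0$, at some time in this mode $\varrho\le1/8$. From then on $\varrho\le1/7$, by (20). By (25), for large $n$ we have $h(z_1(n))/h(z_2(n))\le4/21$, and hence $x_n^*\le1/5$. Then

$$x(n+1)-\tfrac15\le(1-\gamma_n)\big(x(n)-\tfrac15\big),$$

so $\limsup x(n)\le1/5$. This ends mode A, a contradiction. The same argument applies to mode B. Therefore $x(n)$ does not converge, and neither does $\theta^n$.

*Part 1.* At a nonstationary point, (2) holds for small $\eta$ because $\Gamma(s)\to0$ as $s\to0$. It remains to treat the case $\tau_n\to\infty$, in which every limit point has $z=u_k=w_k=0$.

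At such a point, rotating $\zeta_{1m}$ changes only $v_m$, at a rate of at least $M/2$. So the map $\theta\mapsto(v,u)$ has a surjective derivative. Let $g$ be the norm of the gradient of (17) with respect to $(v,u)$. Near the limit point, $g\le1$ and $g\le CR(\theta)$.

The vectors $w_k$, $u_k-z$, and $\nabla_zV$ all have norm at most $Cg$. With $s=\max_mh(z_m)$, it follows that

$$\Gamma(s)\le Cg,\qquad|\Phi^*-\Phi(\theta)|\le C|F|\le C\max\{s,g^2\}.$$

By (16) and i), $\Gamma(|\Phi^*-\Phi(\theta)|)\le Cg\le CR(\theta)$. This is (2) with $\psi=C\psi_\Gamma$.

## Appendix C: Hidden-Data Spaces and Fisher Information

*Lemma 2:* Let $\Phi$ have a Lipschitz gradient on a compact box. Let $\{\theta^i\}$ be a sequence of interior points in which step $i$ changes only $\theta_S$, $S=S^{k_i}$, and suppose that (29) holds. Then it is a regular SAGE sequence for hidden data $X^S=(Y,Z)$, where $Z\sim\mathcal N(\mu_i(\theta_S),\mathbf I)$ is independent of $Y$ and the $\mu_i$ are suitable continuously differentiable maps. Each M-step has a unique maximizer, and the Fisher information of $Z$ lies between $c\mathbf I$ and $C\mathbf I$.

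*Proof:* These spaces are admissible because $Y$ is a function of $X^S$. Fix $i$, and measure the argument $t$ from $\theta_S^i$. Then $D_i(t)=\frac12\|\mu_i(t)-\mu_i(0)\|^2$. Let $d=\theta_S^{i+1}-\theta_S^i$ and $\delta=\|d\|$.

If $\delta=0$, then $\nabla_S\Phi(\theta^i)=0$ by (29). It suffices to take $\mu_i(t)=\Lambda t$, with $\Lambda^2$ larger than the Lipschitz constant of $\nabla\Phi$.

If $\delta>0$, put

$$J(t)=\Phi(\theta_S^i+t,\theta^i_{\tilde S})-\Phi(\theta^i)-\tfrac\kappa2\|t\|^2.$$

By (29), there is a constant $C_0$, independent of $i$, such that

$$J(d)\ge\tfrac\kappa2\delta^2,\qquad\|\nabla J(t)\|\le C_0(\delta+\|t\|),\qquad J(t)\ge-C_0(\delta^2+\|t\|^2).$$

Fix two smooth nonnegative functions $\alpha$ and $\chi$, independent of $i$, with the following properties.

- $\alpha$ vanishes on $[0,1]$, has bounded derivative, and satisfies $\alpha(s)\ge(C_0+1)(s-2)$.
- $\chi$ vanishes for $s\le-\kappa/8$ and satisfies $\chi(s)^2\ge2s$ everywhere, with equality for $s\ge\kappa/4$.

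Define

$$\begin{aligned}A(t)&=J(t)-\tfrac\kappa4\delta^2+\tfrac\kappa8\|t-d\|^2+\delta^2\alpha(\|t\|^2/\delta^2),\\ \nu(t)&=\delta\,\chi\big(A(t)/\delta^2\big),\qquad\mu_i(t)=\big(\sqrt\kappa\,t,\ \nu(t)\big).\end{aligned}$$

Since $A(0)=-\kappa\delta^2/8$, we have $\nu(0)=0$. Also $\nu^2/2\ge A$, with equality at $d$ because $A(d)\ge\kappa\delta^2/4$. The M-step objective (3) is therefore

$$J(t)-\tfrac12\nu(t)^2\le J(t)-A(t)\le\tfrac\kappa4\delta^2-\tfrac\kappa8\|t-d\|^2,$$

with equality throughout at $t=d$. So $d$ is its unique maximizer.

Next, $A(t)\ge\|t\|^2-C\delta^2$ and $\|\nabla A(t)\|\le C(\delta+\|t\|)$. Since $|\chi'(s)|\le C(1+\max\{s,0\})^{-1/2}$,

$$\|\nabla\nu(t)\|\le\frac{C(\delta+\|t\|)}{\sqrt{\delta^2+\max\{A(t),0\}}}\le C.$$

The Fisher information $\kappa\mathbf I+\nabla\nu\,\nabla\nu'$ thus has the stated bounds. Finally, $|\nu(d)|\le C\delta$, so

$$\|\nabla D_i(d)\|=\|\kappa d+\nu(d)\nabla\nu(d)\|\le C\delta.$$

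Hence (4) holds. This proves the lemma and completes the proof of Theorem 2. □
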